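\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cm}{c_{\min}}
\newcommand{\Dm}{\Delta_{\min}}

\title{A Short Proof of Logarithmic Regret for\\
Budget-Constrained Bandits with Multiple Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem of Zhou and Tomlin, in which a player selects $K$ of $N$ arms per round and pays for them out of a budget $B$.

For the stochastic case, we give a one-page proof of their $O(NK^4\log B)$ regret bound for \texttt{UCB-MB} and improve it to $O(NK\log B)$. A deterministic observation replaces the analysis of stopping times: each play of a wrong arm loses at most $1/\cm$, where $\cm$ is the minimum cost. The exploration term has to be read as infinite when its denominator is not positive, and we show that the theorem fails otherwise.

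For the adversarial case, we show that their $O(\sqrt{NB\log(N/K)})$ bound is false. Already with two arms, every algorithm can be forced to incur regret $B/6$.
\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB) problem, a player repeatedly chooses among arms of unknown quality and learns only about the arms chosen. Performance is measured by regret, the reward lost against a benchmark that knows which arms are good. When the number of rounds is fixed, bounding the regret amounts to counting plays of bad arms. For upper confidence bound (UCB) algorithms, this count is short and well understood \citep{Auer02}.

A budget complicates the picture. A bad play can now use up money as well as forgo reward, so the player and the benchmark stop at different random times. \citet{ZT18} study this problem with $K$ plays per round. Their main result, Theorem~1 of their paper, states that the algorithm \texttt{UCB-MB} has regret $O(NK^4\log B)$ in the stochastic setting. Its proof uses auxiliary counters, a union bound over $2K$ sample sizes, an induction for the gain of the benchmark, and implicit upper and lower bounds on the stopping time, which are then solved.

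We prove this theorem for the same algorithm and benchmark without any of these steps. We run the player and the benchmark on the same outcomes and count \emph{exchanges}, in which a wrong arm is played in place of a right one. An exchange loses at most $1$ in reward and wastes at most $1-\cm$ of the budget, so its total price is at most $1+(1-\cm)/\cm=1/\cm$. One application of Hoeffding's inequality shows that exchanges are rare. The argument saves a factor $K^3$ and bounds the realized regret for all budgets at once.

Zhou and Tomlin describe their adversarial analysis as their main contribution, so one would also like a simple proof of its central bound, their Theorem~2. No such proof exists: we give a counterexample that applies to every algorithm.

\subsection*{Related Work}
\texttt{UCB-MB} combines the single-play budgeted index of \citet{Ding13} with the multiple-play analysis of \citet{Gai12}. We know of no proof of its guarantee besides the original one. For related single-play algorithms, the usual route is to bound the expected gain of the benchmark by the best reward-to-cost ratio times $B+O(1)$, and then to evaluate the player's expected gain at its stopping time \citep{Xia15,FJ15}. \citet{Xue26} give a recent version based on optional sampling, while \citet{Cayci20} use a high-probability bound on the number of rounds. Lemma~\ref{lem:price} replaces this part of the analysis. It involves no probability, estimates neither expected gain, and does not require the benchmark to be optimal. Comparing two policies on common outcomes is a standard coupling, but we are not aware of an earlier statement of this inequality.

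Our count of exchanges uses known ideas. The comparison of two indices is that of \citet{Auer02}. The pairing of played and omitted arms is the simplest case of the matroid exchange argument of \citet{Kveton14}, and it is the source of the better dependence on $K$. Estimating a ratio $\mu$ through the centered variable $r-\mu c$ is a classical device \citep{Fieller54}. An infinite index for insufficiently sampled arms is also used by \citet{Cayci20}. \citet{Xia16} treat multiple plays with a different algorithm and a stronger benchmark, which we discuss in Section~\ref{sec:discussion}.

For adversarial bandits with knapsacks, \citet{Imm19} rule out sublinear regret in a model with a time horizon and a free arm. We adapt their idea of two instances with a common beginning to a model with neither feature. \citet{Rangi19} state an $O(\sqrt B)$ bound for single plays in terms of sums of per-round reward-to-cost ratios. By Theorem~\ref{thm:adv}, such a bound cannot carry over to total reward.

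\section{Main Results}
We treat the stochastic setting in Section~\ref{sec:stoch} and the adversarial setting in Section~\ref{sec:adv}. Table~\ref{tab:bounds} places the results next to earlier ones. All proofs are given in full in Section~\ref{sec:proofs}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Setting & Algorithm & Regret & Authors\\
\midrule
Stochastic & \texttt{UCB-BV} ($K=1$) & $O(N\log B)$ & \citet{Ding13}\\
 & \texttt{UCB-MB} & $O(NK^4\log B)$ & \citet{ZT18}\\
 & \texttt{UCB-MB} & $O(NK\log B)$ & Theorem~\ref{thm:main}\\
\midrule
Adversarial & \texttt{Exp3.M.B} & $O(\sqrt{NB\log(N/K)})$, claimed & \citet{ZT18}\\
 & any ($N=2$, $K=1$) & $\Omega(B)$ & Theorem~\ref{thm:adv}\\
\bottomrule
\end{tabular}
\caption{Regret under a budget. Dependence on $\cm$ and on the gaps is suppressed.}
\label{tab:bounds}
\end{table}

\subsection{Stochastic Setting}\label{sec:stoch}
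In round $t$, arm $i\in[N]$ has a reward $r_{i,t}\in[0,1]$ and a cost $c_{i,t}\in[\cm,1]$, where $\cm>0$. The vectors $(r_{i,t},c_{i,t})_{i\in[N]}$, $t=0,1,2,\dots$, are independent and identically distributed (i.i.d.). Dependence within a round is allowed. Arm $i$ has mean reward $\mu_r^i$, mean cost $\mu_c^i$, and \emph{bang-per-buck ratio} $\mu^i=\mu_r^i/\mu_c^i$.

In round $t\geq1$, an algorithm $\A$ chooses a set $a_t$ of $K$ arms and then sees their rewards and costs. Write $r_t(a)=\sum_{i\in a}r_{i,t}$ and $c_t(a)=\sum_{i\in a}c_{i,t}$. The game stops at the first round that cannot be paid for, and that round earns nothing. The stopping time and the gain are thus
\[
\tau=\min\Big\{t:\sum_{s=1}^{t}c_s(a_s)>B\Big\},
\qquad
G_{\A}(B)=\sum_{t=1}^{\tau-1}r_t(a_t).
\]
Following \citet{ZT18}, the benchmark $\A^\ast$ always plays the set $a^\ast$ of the $K$ arms with the largest ratios, and the regret is $\mathcal R_{\A}(B)=\E[G_{\A^\ast}(B)]-\E[G_{\A}(B)]$. It vanishes for $K=N$, so let $K<N$. The gap
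\[
\Dm=\sum_{j\in a^\ast}\mu^j-\max_{|a|=K,\,a\neq a^\ast}\sum_{i\in a}\mu^i
=\min_{j\in a^\ast}\mu^j-\max_{i\notin a^\ast}\mu^i
\]
is assumed positive, as it must be for the constants of Zhou and Tomlin to be finite.

\texttt{UCB-MB} (Algorithm~\ref{alg:ucb}) begins with one free observation of every arm, which we place in round $0$. Let $n_{i,t}\in\{1,\dots,t\}$ be the number of observations of arm $i$ before round $t$, and let $\bar\mu^i_t$ be their total reward divided by their total cost. With $L=1+1/\cm$, the exploration term $e_{i,t}$ is defined by
\begin{equation}\label{eq:e}
\varepsilon_{i,t}=\sqrt{\frac{(K+1)\log t}{n_{i,t}}},
\qquad
e_{i,t}=
\begin{cases}
\dfrac{L\,\varepsilon_{i,t}}{\cm-\varepsilon_{i,t}} & \text{if }\varepsilon_{i,t}<\cm,\\[2ex]
+\infty & \text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{UCB-MB} \citep{ZT18}}
\label{alg:ucb}
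\begin{algorithmic}[1]
\STATE Observe $(r_{i,0},c_{i,0})$ for all $i\in[N]$.
\FOR{$t=1,2,\dots$}
\STATE Let $a_t$ consist of $K$ arms with the highest indices $U_{i,t}=\bar\mu^i_t+e_{i,t}$, breaking ties by any fixed rule.
\STATE If $c_t(a_t)$ exceeds the remaining budget, stop. Otherwise pay it and collect $r_t(a_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\A$ be \texttt{UCB-MB} and put $\beta=(K+1)\big(\frac{\Dm+2L}{\cm\Dm}\big)^2$. There is a random variable $F\geq0$ with $\E[F]\leq3N$ such that, simultaneously for all $B>0$,
\begin{equation}\label{eq:main}
G_{\A^\ast}(B)-G_{\A}(B)\leq K+\frac{F}{\cm}
+\frac{(N-K)\beta}{\cm}\log\Big(1+\frac{B}{K\cm}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:expected}
\mathcal R_{\A}(B)\leq c_1+c_2\log(B+c_3)=O(NK\log B),
\end{equation}
where $c_2=(N-K)\beta/\cm$, $c_1=K+3N/\cm+c_2\log(1/\cm)$, and $c_3=1$.
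\end{theorem}

Bound \eqref{eq:expected} is Theorem~1 of \citet{ZT18}, with $K$ in place of $K^4$. Their pseudocode displays only the fraction in \eqref{eq:e}, which is negative when $\varepsilon_{i,t}>\cm$. Their proof, however, uses the inequality $e_{i,t}\geq L\varepsilon_{i,t}/\cm$ for all sample sizes. The second case of \eqref{eq:e} makes this inequality true, and some such convention is unavoidable.

\begin{proposition}\label{prop:literal}
If the fraction in \eqref{eq:e} is also used when $\varepsilon_{i,t}>\cm$, then there is an instance with $N=2$ and $K=1$ on which the regret is at least $\lfloor B\rfloor/27$ for every $B$.
\end{proposition}

\subsection{Adversarial Setting}\label{sec:adv}
Now the rewards and costs are arbitrary sequences fixed before the game, and the algorithm may randomize. The regret is $G_{\max}-\E[G_{\A}(B)]$, where $G_{\max}$ is the largest gain of a fixed set of $K$ arms under budget $B$. Theorem~2 of \citet{ZT18} asserts that \texttt{Exp3.M.B}, given a number $g\geq G_{\max}$, has regret at most
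\begin{equation}\label{eq:claimed}
2.63\sqrt{(g+B/\cm)\,N\log(N/K)}+K.
\end{equation}

\begin{theorem}\label{thm:adv}
Let $N=2$, $K=1$, $\cm=1/5$, and let $B$ be a positive multiple of $3$. There are two instances, both with $G_{\max}=2B$ and with $r_{i,t}\geq c_{i,t}$ for all $i$ and $t$, such that every algorithm has regret at least $B/6$ on one of them.
\end{theorem}

With $g=2B$, the bound \eqref{eq:claimed} is $O(\sqrt B)$, so it fails for large $B$ even when $G_{\max}$ is known exactly. Since rewards are at least costs, the instances also refute Proposition~1 of \citet{ZT18}, which claims $O(\sqrt B)$ regret under that assumption.

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Theorem \ref{thm:main}}
The sets $a_t\setminus a^\ast$ and $a^\ast\setminus a_t$ have the same size. In each round $t\leq\tau$, match them in any way, and call each matched pair an \emph{exchange}. Let $M$ be the total number of exchanges. We first bound their price.

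\begin{lemma}\label{lem:price}
For every algorithm and every realization of the rewards and costs,
\[
G_{\A^\ast}(B)-G_{\A}(B)\leq K+M/\cm.
\]
\end{lemma}

\begin{proof}
An exchange alters the reward of its round by at most $1$ and the cost by at most $1-\cm$. The sets $a_1,\dots,a_\tau$ have total reward at most $G_{\A}(B)+K$ and total cost above $B$. Hence
\begin{equation}\label{eq:two}
\sum_{t=1}^{\tau}r_t(a^\ast)\leq G_{\A}(B)+K+M,
\qquad
\sum_{t=1}^{\tau}c_t(a^\ast)>B-(1-\cm)M.
\end{equation}
By the second inequality, $\A^\ast$ spends at most $(1-\cm)M$ after round $\tau$. Since $r_{i,t}\leq c_{i,t}/\cm$, it earns at most $(1/\cm-1)M$ after round $\tau$. Adding this to the first inequality proves the claim.
\end{proof}

Next, we bound the number of incorrect confidence intervals. The choices of \texttt{UCB-MB} do not depend on $B$, so we may let it go on choosing forever. Say that arm $i$ has a \emph{miss} in round $t\geq1$ if $|\bar\mu^i_t-\mu^i|>e_{i,t}$, and let $F$ be the number of misses over all arms and rounds. We use the inequality of \citet{Hoeffding63}: if $\bar Z_n$ is the average of $n$ independent centered variables with values in an interval of length $L$, then $\mathbb P(|\bar Z_n|\geq Lx)\leq2\exp(-2nx^2)$ for all $x\geq0$.

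\begin{lemma}\label{lem:miss}
$\E[F]\leq3N$.
\end{lemma}

\begin{proof}
Fix $i$. Whether arm $i$ is observed in a round is decided by earlier rounds, so its successive observations $(r,c)$ are i.i.d.\ (continue them by independent copies if there are only finitely many). The variable $r-\mu^ic$ is centered and lies in $[-1/\cm,1]$, an interval of length $L$. Let $\bar Z_n$ be its average over the first $n$ observations.

For $n=n_{i,t}$, the average $\bar Z_n$ equals $\bar\mu^i_t-\mu^i$ times the average observed cost. A miss therefore gives $|\bar Z_n|>\cm e_{i,t}\geq L\varepsilon_{i,t}$. A union bound over $n$ yields
\[
\mathbb P(\text{arm $i$ has a miss in round $t$})
\leq\sum_{n=1}^{t}\mathbb P\bigg(|\bar Z_n|\geq L\sqrt{\frac{(K+1)\log t}{n}}\bigg)
\leq 2t\cdot t^{-2(K+1)}\leq 2t^{-3}.
\]
Sum over $i$ and $t$, using $\sum_{t\geq1}2t^{-3}<3$.
\end{proof}

It remains to count the exchanges. Those of one round are disjoint, so at most $F$ exchanges contain an arm that has a miss in that round. In any other exchange, say of $i\notin a^\ast$ for $j\in a^\ast$ in round $t$, the algorithm preferred $i$ to $j$. Thus, with infinite values allowed,
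\[
\mu^i+2e_{i,t}\;\geq\;U_{i,t}\;\geq\;U_{j,t}\;\geq\;\mu^j\;\geq\;\mu^i+\Dm.
\]
So $e_{i,t}\geq\Dm/2$. In either case of \eqref{eq:e} this gives $\varepsilon_{i,t}\geq\cm\Dm/(\Dm+2L)$, that is, $n_{i,t}\leq\beta\log t\leq\beta\log\tau$. The count $n_{i,t}$ starts at $1$ and increases with every play of $i$, so each of the $N-K$ arms outside $a^\ast$ takes part in at most $\beta\log\tau$ such exchanges. Therefore
\begin{equation}\label{eq:M}
M\leq F+(N-K)\beta\log\tau.
\end{equation}
Every round costs at least $K\cm$, so $\tau\leq1+B/(K\cm)$, and Lemma~\ref{lem:price} gives \eqref{eq:main}. Taking expectations with Lemma~\ref{lem:miss} and using $1+B/(K\cm)\leq(B+1)/\cm$ gives \eqref{eq:expected}. \qed

\subsection*{Proof of Proposition \ref{prop:literal}}
Let all costs equal $\cm=1$, and let the two arms have independent Bernoulli rewards with means $2/3$ and $1/3$. The fraction in \eqref{eq:e} is $2\varepsilon/(1-\varepsilon)$, where $\varepsilon=\sqrt{2\log t/n_{i,t}}$. The index is therefore nonnegative if $n_{i,t}>2\log t$ and less than $-1$ if $n_{i,t}<2\log t$. Since $1<2\log t<t$ for all $t\geq2$, induction shows that the arm chosen in round $1$ is chosen forever.

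In round $1$ the indices equal the initial rewards, so the worse arm is chosen with probability at least $1/9$. It then loses $1/3$ in expectation in each of $\lfloor B\rfloor$ rounds, while the other choice loses nothing. \qed

\subsection*{Proof of Theorem \ref{thm:adv}}
Put $n=4B/3$ and define the (reward, cost) pairs as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{$t\leq n$} & $n<t\leq2n$ & $t>2n$\\
 & arm 1 & arm 2 & both arms & both arms\\
\midrule
Instance I & $(1,1/2)$ & $(1/4,1/4)$ & $(1/2,1/4)$ & $(1/2,1/4)$\\
Instance II & $(1,1/2)$ & $(1/4,1/4)$ & $(1/4,1/4)$ & $(1,1/4)$\\
\bottomrule
\end{tabular}
\end{center}
The budget $B=3n/4$ always covers the first $n$ rounds. A player who chooses arm $2$ in $x$ of them earns $n-3x/4$ there and has $(n+x)/4$ left, which pays for exactly $n+x$ further rounds. The gains in the two instances are
\[
G_{\mathrm I}=n-\frac{3x}{4}+\frac{n+x}{2}=2B-\frac{x}{4},
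\qquad
G_{\mathrm{II}}=n-\frac{3x}{4}+\frac{n}{4}+x=2B-\frac{n-x}{4}.
\]
The two fixed arms correspond to $x=0$ and $x=n$, so $G_{\max}=2B$ in both instances. The instances agree up to round $n$, so $x$ has the same distribution in both, whatever the algorithm. The two regrets therefore add up to $\E[x]/4+(n-\E[x])/4=B/3$. \qed

\section{Discussion and Conclusion}\label{sec:discussion}
We derived the stochastic theorem of Zhou and Tomlin from a deterministic price per exchange and a standard count of exchanges. Apart from Lemma~\ref{lem:price}, the budget enters only through $\tau\leq1+B/(K\cm)$, which makes the proof easy to adapt. For instance, if the initial observations must be paid for, the second inequality in \eqref{eq:two} loses at most $N$, and the bound grows by at most $N/\cm$. We have not optimized the dependence on $\cm$ and $\Dm$.

Like the original theorem, Theorem~\ref{thm:main} compares the player with $a^\ast$, which need not be the best fixed set when $K\geq2$. Take $K=2$ and three deterministic arms with (reward, cost) pairs $(1,1/10)$, $(1,1)$, and $(1/20,1/10)$. Then $a^\ast=\{1,2\}$ earns $20/11$ per unit of budget, whereas $\{1,3\}$ earns $21/4$. By \eqref{eq:M}, \texttt{UCB-MB} earns at most $20B/11+O(\log B)$ in expectation. Competing with the best set thus requires a different algorithm, such as that of \citet{Xia16}, which maximizes a ratio of sums.

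In the adversarial case, the original argument sums the player's rewards minus costs up to the later of the two stopping times, and then discards the terms after the player has stopped. Those terms can total $\Omega(B)$, as they do in Instance~II for a player who keeps to arm~$1$. The difficulty disappears if all arms have the same cost within each round. The number of rounds $T\leq B/(K\cm)$ then does not depend on the player, and the $O(\sqrt{NKT\log(N/K)})$ regret bound of \citet{Uchiya10} for a fixed horizon gives the claimed order in $B$. It would be interesting to know the weakest condition on the costs under which this order can be attained.

\end{document}
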